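\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\clip}{clip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Adaptive Step Size with Momentum for Nonsmooth Nonconvex Optimization: Upper and Lower Bounds on Gradient Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Polyak step sizes for momentum methods are used to train models that are neither smooth nor convex, but their analysis does not cover such models. This paper gives a randomized adaptive step size for momentum that improves the worst-case complexity on this class. Let $f$ be $G$-Lipschitz on $\R^d$, with initial gap at most $\Delta$, where $\Delta\ge\delta\epsilon$. Tuned with these constants, the method finds a Goldstein $(\delta,\epsilon)$-stationary point with constant probability using $\widetilde O(\sqrt d\,G\Delta/(\delta\epsilon^2))$ exact gradients and $O(d)$ memory. The best earlier bounds known to us are $O(G^2\Delta/(\delta\epsilon^3))$ and, with cutting planes, $\widetilde O(dG\Delta/(\delta\epsilon^2))$. We also show that every randomized algorithm that sees gradients but not function values needs $\Omega\big(\frac{\Delta}{\delta\epsilon}\min\{\sqrt d\,G/\epsilon,\,G^2/\epsilon^2\}\big)$ queries. The lower bound assumes that $d$ is at least a constant multiple of $\log(G/\epsilon)$ and that $\Delta/(\delta\epsilon)$ lies between a constant and a fixed power of $G/\epsilon$. In this range the gradient complexity is thus determined up to logarithmic factors. For bounded stochastic gradients, the same method has the noise variance in place of $G^2$ in the $\epsilon^{-3}$ term.
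\end{abstract}

\section{Introduction}

We study the problem
\begin{align}\label{P}
\min_{x\in\R^d} f(x),
\end{align}
where $f$ is $G$-Lipschitz, $f(0)-\inf f\le\Delta$, and exact or stochastic gradients are available. We assume neither convexity nor smoothness, since neural networks with ReLU activations have neither property.

Such problems are usually solved by gradient descent with momentum, and much depends on the step size. Wang, Johansson and Zhang \cite{WJZ} extended the Polyak step size to momentum methods. For the heavy-ball method their adaptive learning rate (ALR-HB) is
\begin{align}\label{alrhb}
\eta_k=\frac{f(x_k)-f^*}{\|\nabla f(x_k)\|^2}+\beta\,\frac{\ip{\nabla f(x_k)}{x_k-x_{k-1}}}{\|\nabla f(x_k)\|^2}.
\end{align}
They report good results on deep networks. Their theorems, however, need convexity or quasar-convexity, and outside least squares their bounds are best at $\beta=0$. This leaves a basic question. On the objectives for which these methods are used, can an adaptive step size with momentum improve the worst-case complexity, and by how much?

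The usual goal for (\ref{P}) is a $(\delta,\epsilon)$-stationary point: some convex combination of gradients within distance $\delta$ should have norm at most $\epsilon$ \cite{Goldstein,ZLJSJ}. Momentum methods with non-adaptive step sizes find one with $O(G^2\Delta/(\delta\epsilon^3))$ gradients \cite{CMO,ZC}. A cutting-plane method needs $\widetilde O(dG\Delta/(\delta\epsilon^2))$ gradients \cite{DDLPY}, but its iterations are far more expensive.

\subsection{Motivation}
The standard analysis of momentum follows the sum of a potential and a kinetic energy. A step of size $\eta$ adds an error of order $\eta G^2$ to this sum, and without smoothness nothing cancels it. As a result, the averaging length $1/(1-\beta)$ must be of order $G^2/\epsilon^2$.

The second term in (\ref{alrhb}) suggests a remedy. It enlarges the step when the momentum points uphill and shrinks it when the momentum points downhill. Both corrections remove energy. They do not cancel the error at every iteration. We show that, for a suitably randomized step size, the error that remains is bounded by the growth of the entropy of the iterates. In dimension $d$ this growth is limited, and an averaging length of about $\sqrt d\,G/\epsilon$ is enough.

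\subsection{Contribution}
{\bf An adaptive step size for Lipschitz objectives.} We propose an adaptive learning rate for randomized momentum (ALR-RM). It has a constant momentum parameter, uses no function values, and costs $O(d)$ operations per iteration besides the gradients. Its parameters depend on the problem constants. For $\epsilon\le G$ and $\Delta\ge\delta\epsilon$ we prove the following.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item With exact gradients, ALR-RM needs $\widetilde O(\sqrt d\,G\Delta/(\delta\epsilon^2))$ iterations (Theorem~\ref{thm:det}). Up to logarithms, this improves both earlier bounds when $1\ll d\ll G^2/\epsilon^2$.
\item With unbiased stochastic gradients of norm at most $G$ and variance at most $\sigma^2$, it needs $\widetilde O(dG\Delta/(\delta\epsilon^2)+\sigma^2\Delta/(\delta\epsilon^3))$ iterations (Theorem~\ref{thm:sto}).
\end{enumerate}

\noindent{\bf A matching lower bound for gradient oracles.} Fix an integer $A\ge1$. Suppose that $d\ge C_A\log(G/\epsilon)$ and $C_A\le\Delta/(\delta\epsilon)\le(G/\epsilon)^A$, where $C_A$ depends only on $A$.
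\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Every randomized algorithm that sees only exact gradients needs $\Omega\big(\frac{\Delta}{\delta\epsilon}\min\{\sqrt d\,G/\epsilon,G^2/\epsilon^2\}\big)$ queries, whatever its memory and computing power (Theorem~\ref{thm:low}).
\item Hence ALR-RM is optimal in this model, up to logarithms, for $d\le G^2/\epsilon^2$. For larger $d$ the known dimension-free bound is optimal (Corollary~\ref{cor}).
\end{enumerate}
The lower bound does not cover algorithms that use function values, such as (\ref{alrhb}) itself.

\section{Adaptive Step Sizes}

Let $v(\theta)$ be the projection of $\theta\in\R^d$ onto the ball of radius $V$ about the origin. We consider the momentum iteration
\begin{align}\label{mom}
x_k=x_{k-1}+\tau_k\,v(\theta_{k-1}),\qquad \theta_k=\beta(\theta_{k-1}-\eta_kg_k),
\end{align}
where $g_k$ is a gradient or stochastic gradient at $x_k$. As in \cite{ZC}, the $\tau_k$ are independent exponential variables with mean one. When the projection is inactive, (\ref{mom}) is a heavy-ball method with step size $\beta\tau_{k+1}\eta_k$ and momentum $\beta\tau_{k+1}/\tau_k$.

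\subsection{Adaptive Step Size for Randomized Momentum}
Let $\clip$ be the projection of $\R$ onto $[-\frac12,\frac12]$. Let $u_k$ be another exponential variable with mean one, and let $g_k'$ be a second, independent gradient sample at $x_k$. With exact gradients $g'_k=g_k$, and no second evaluation is needed. For constants $\eta,T>0$ we set
\begin{align}\label{rule}
\eta_k=\eta\,u_kB_k,\qquad B_k\sim\text{Bernoulli}\Big(\tfrac12+\tfrac12\clip\big(\ip{g'_k}{v(\theta_{k-1})}/T\big)\Big).
\end{align}
When the clipping is inactive, the mean step size is
$\frac\eta2+\frac{\eta}{2T\tau_k}\ip{g'_k}{x_k-x_{k-1}}$.
So the rule keeps the inner product in (\ref{alrhb}) and replaces the Polyak term by a constant.

\begin{algorithm}[h]
\caption{ALR-RM}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} integers $K>n\ge2$ and $\eta,T,V>0$. Set $\beta=1-1/n$.
\STATE Draw $x_0,\theta_0$ independently and uniformly from the ball of radius $V$ about $0$.
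\FOR{$k=1,\dots,K$}
\STATE $x_k\leftarrow x_{k-1}+\tau_k v(\theta_{k-1})$
\STATE Sample $g_k,g'_k$ at $x_k$ and draw $\eta_k$ by (\ref{rule}).
\STATE $\theta_k\leftarrow\beta(\theta_{k-1}-\eta_kg_k)$
\ENDFOR
\STATE {\bf Return} $x_I$, with $I$ uniform on $\{1,\dots,K-n\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Justification of ALR-RM}
The following calculation explains the form of (\ref{rule}); the proofs do not use it. Ignore clipping, projection and the factor $\beta$, fix a gradient $g$, and let $\pi(\theta)=\exp(-\|\theta\|^2/(2\eta T))$. Then
\[
\int_0^\infty\Big(1+\frac{\ip{g}{\theta+u\eta g}}{T}\Big)e^{-u}\,\pi(\theta+u\eta g)\,du=\pi(\theta),
\]
because the integrand is the derivative of $-e^{-u}\pi(\theta+u\eta g)$. So one update turns the density $\pi$ into $(1-\ip g\theta/(2T))\pi$, which has the same mean of $\|\theta\|^2$. A constant step size $\eta$ would increase that mean by $\eta^2\|g\|^2$.

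\section{Related Work}

{\bf Polyak step sizes with momentum.} Besides \cite{WJZ}, accelerated rates with Polyak-type rules were proved for smooth strongly convex functions \cite{BTA} and for quadratics \cite{GTD}. Nonsmooth convex problems are treated in \cite{MoMo,OL}. Randomized schedules, without adaptivity, speed up the heavy-ball method on smooth convex functions \cite{HZ}.

\noindent{\bf Nonsmooth nonconvex optimization.} Zhang et al.\ \cite{ZLJSJ} proved the first dimension-free bound for Goldstein stationarity, and \cite{DDLPY,TZS} obtained it with a standard oracle. Davis et al.\ \cite{DDLPY} also gave the cutting-plane bound above, and a better one for weakly convex functions that uses function values. The methods closest to ours are those of \cite{CMO,ZC}. We take from them the clipped momentum, the random scaling of the move, and the use of a window of iterates to certify stationarity.

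\noindent{\bf Lower bounds.} The rate $\delta^{-1}\epsilon^{-3}$ is optimal for noisy gradients in high dimension \cite{CMO,ACDFSW}. Deterministic algorithms have no dimension-free guarantee \cite{JKLSZ}. Our bound concerns randomized algorithms, exact gradients and a prescribed dimension. Its ingredients include chains of hidden directions \cite{CDHS}, rarely informative gradients \cite{ACDFSW}, hidden sign vectors \cite{NY}, and a hidden path whose surroundings slope back to the start \cite{HY}. To turn a noisy oracle into an exact one we use laminates from the calculus of variations \cite{Dacorogna}.

\noindent{\bf Sampling and entropy.} Velocity jumps whose rate depends on $\ip{\nabla f}{v}$ are the basis of the bouncy particle sampler \cite{PdW,BVD}. Our change of variables along trajectories is a version of the fluctuation relations of Jarzynski and Crooks \cite{Jarzynski,Crooks}. We do not need the iterates to mix.

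\section{Preliminaries and Convergence Analysis}

\begin{definition}
Let $\partial_\delta f(x)$ be the convex hull of the Clarke subgradients of $f$ at points within distance $\delta$ of $x$. Put $\|\nabla f(x)\|_\delta=\operatorname{dist}(0,\partial_\delta f(x))$. The point $x$ is $(\delta,\epsilon)$-stationary if $\|\nabla f(x)\|_\delta\le\epsilon$.
\end{definition}

\begin{assumption}\label{ass}
The function $f$ is $G$-Lipschitz and $f(0)-\inf f\le\Delta$. The oracle $g(x;\xi)$ is jointly measurable, and its mean $\bar g(x)=\E_\xi g(x;\xi)$ equals $\nabla f(x)$ for almost every $x$. For all $x$ and $\xi$,
\[
\|g(x;\xi)\|\le G,\qquad\|g(x;\xi)-\bar g(x)\|\le M,\qquad \E_\xi\|g(x;\xi)-\bar g(x)\|^2\le\sigma^2 .
\]
\end{assumption}
We may and do take $M\le2G$ and $\sigma\le G$. Exact gradients correspond to $M=\sigma=0$.

For a state $S=(x,\theta)$ define
\[
s(S;\xi)=\frac{\ip{g(x;\xi)}{v(\theta)}}{T},\qquad \bar s(S)=\E_\xi s(S;\xi),\qquad\lambda(S)=1+\E_\xi\clip(s(S;\xi)).
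\]
Let $S^+=(x,\theta-u\eta g(x;\xi))$, with a fresh $\xi$ and a fresh exponential variable $u$, and put
\[
Q(S)=\tfrac12\big(\bar s(S)-\lambda(S)\,\E\,\bar s(S^+)\big).
\]
We write $\hat S_k=(x_k,\theta_{k-1})$ and $\tilde\theta_k=\theta_{k-1}-\eta_kg_k$. The kinetic energy is
$\Psi(\theta)=\max_{\|w\|\le V}\{\ip\theta w-\|w\|^2/2\}$. It is convex and nonnegative, with $\Psi(0)=0$ and $\nabla\Psi=v$.

\subsection{ALR-RM in Deterministic Optimization}\label{sec:det}
We state two lemmas under Assumption~\ref{ass}, so that they also cover the stochastic case. The first identifies $TQ$ as the energy error of one iteration.

\begin{lemma}\label{lem:energy}
The iterates of ALR-RM satisfy
\[
\frac1{n\eta}\sum_{k=1}^K\E\Psi(\tilde\theta_k)\le\frac{\Delta+GV}2+\frac{V^2}{2\eta}+T\sum_{k=1}^K\E Q(\hat S_k)+K\eta\sigma^2 .
\]
\end{lemma}

A single value of $Q$ can be of order $a=\eta G^2/T$. The second lemma shows that the sum can be much smaller than $Ka$.

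\begin{lemma}\label{lem:entropy}
If $a=\eta G^2/T\le1/512$ and $MV/T\le1/8$, then
\[
\sum_{k=1}^K\E Q(\hat S_k)\le\frac{4dK}{n}+Ke^{-1/(128a)}+d\Big(3+\log(1+K)+\log\big(1+\tfrac{n\eta G}V\big)\Big).
\]
\end{lemma}

Let $C$ be a sufficiently large absolute constant. Given $n$, we choose
\begin{align}\label{par}
m=\Big\lceil C\Big(\frac{\Delta}{\delta\epsilon}+\log n\Big)\Big\rceil,\quad K=mn,\quad V=\frac\delta{2n},\quad\eta=\frac{200V}{n\epsilon},\quad T=\frac{\delta\epsilon}{7200\,d}.
\end{align}

\begin{theorem}\label{thm:det}
Let Assumption~\ref{ass} hold with $M=\sigma=0$, and let $\delta>0$ and $0<\epsilon\le G$. Take $n=\lceil C\sqrt{d\log(2G/\epsilon)}\,G/\epsilon\rceil$ and the parameters (\ref{par}). Then $\E\|\nabla f(x_I)\|_\delta\le\epsilon$, and the number of gradients is
\[
K=O\Big(\frac{G\sqrt{d\log(2G/\epsilon)}}{\epsilon}\Big(\frac\Delta{\delta\epsilon}+\log\frac{2dG}\epsilon\Big)\Big).
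\]
\end{theorem}

For example, let $G=\Delta=1$, $\delta=\epsilon$ and $d=1/\epsilon$. The bounds of \cite{CMO} and \cite{DDLPY} are both of order $\epsilon^{-4}$, while Theorem~\ref{thm:det} gives $\epsilon^{-3.5}$, up to logarithms.

\subsection{Convergence of ALR-RM in Stochastic Settings}\label{sec:sto}

\begin{theorem}\label{thm:sto}
Let Assumption~\ref{ass} hold, and let $\delta>0$ and $0<\epsilon\le G$. Take the parameters (\ref{par}) with
\[
n=\Big\lceil C\Big(\frac{G\sqrt{d\log(2G/\epsilon)}+dM}{\epsilon}+\frac{\sigma^2}{\epsilon^2}\Big)\Big\rceil .
\]
Then ALR-RM uses $2K$ stochastic gradients, and $\E\|\nabla f(x_I)\|_\delta\le\epsilon$.
\end{theorem}

As $\epsilon\to0$ with the other quantities fixed and $\sigma>0$, the leading term of $K$ is of order $\sigma^2\Delta/(\delta\epsilon^3)$. In \cite{CMO,ZC} this term contains the full second moment of the gradient. We do not claim that the term $dM/\epsilon$ is optimal.

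\subsection{A Lower Bound for Gradient Oracles}\label{sec:low}
A \emph{gradient algorithm} chooses query points in $\R^d$ adaptively, possibly at random. It receives $\nabla f$ at each of them and nothing else, and then outputs a point. It knows $d,G,\Delta,\delta$ and $\epsilon$.

\begin{theorem}\label{thm:low}
For every integer $A\ge1$ there are constants $c_A,C_A>0$ with the following property. Suppose that
\begin{align}\label{range}
C_A\le\frac{\Delta}{\delta\epsilon}\le\Big(\frac G\epsilon\Big)^A\quad\text{and}\quad d\ge C_A\log\frac G\epsilon .
\end{align}
For every gradient algorithm that makes at most
\[
c_A\,\frac\Delta{\delta\epsilon}\,\min\Big\{\frac{\sqrt d\,G}\epsilon,\ \frac{G^2}{\epsilon^2}\Big\}
\]
queries, there is a $G$-Lipschitz $f\in C^\infty(\R^d)$ with $f(0)-\inf f\le\Delta$ on which the output is $(\delta,\epsilon)$-stationary with probability at most $1/3$.
\end{theorem}

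The hard function is differentiable everywhere, so the result does not depend on a choice of subgradient. The theorem places no bound on its second derivatives.

For $d\le G^2/\epsilon^2$, apply Theorem~\ref{thm:det} with accuracy $\epsilon/2$ and Markov's inequality. For larger $d$, use the gradient algorithm of \cite{CMO}, which attains $\E\|\nabla f(x)\|_\delta\le\epsilon$ with $O(G^2\Delta/(\delta\epsilon^3))$ queries when $\Delta\ge\delta\epsilon$. Together with Theorem~\ref{thm:low}, this gives the following.

\begin{corollary}\label{cor}
In the range (\ref{range}), the worst-case number of queries that a gradient algorithm needs to find a $(\delta,\epsilon)$-stationary point with probability $1/2$ is $\frac\Delta{\delta\epsilon}\min\{\sqrt d\,G/\epsilon,G^2/\epsilon^2\}$, up to powers of $\log(G/\epsilon)$ and constants depending on $A$.
\end{corollary}

For $G=\Delta=1$ and small $\delta=\epsilon$ we can take $A=2$. The complexity is then $\widetilde\Theta(\min\{\sqrt d\,\epsilon^{-3},\epsilon^{-4}\})$ for all $d\ge C_2\log(1/\epsilon)$.

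\section{Conclusion}
A randomized form of the momentum correction in the generalized Polyak step size improves the complexity of nonsmooth nonconvex optimization. With exact gradients, $d\le G^2/\epsilon^2$ and parameters in the range (\ref{range}), no gradient algorithm does better by more than logarithmic factors. Our constants are conservative, and we have not tested the method numerically. Two questions remain. One is whether function values, which the Polyak term uses, can lower the complexity for general Lipschitz functions. The other is whether the same rate is possible without knowing the problem constants.

\appendix
\section{Proofs of Sections \ref{sec:det} and \ref{sec:sto}}

If $u$ is exponential with mean one and $h$ is bounded and measurable, Fubini's theorem gives
\begin{align}\label{exp}
\E\int_0^uh(w)\,dw=\E\,h(u).
\end{align}
The maps $(x,\theta)\mapsto(x+w\,v(\theta),\theta)$ and, for fixed $\xi$, $(x,\theta)\mapsto(x,\theta-w\eta g(x;\xi))$ are flows in $w\in\R$ that preserve Lebesgue measure. We call them the \emph{position flow} and the \emph{momentum flow}. Since $S_0=(x_0,\theta_0)$ has a density, so do all $S_k=(x_k,\theta_k)$ and $\hat S_k$. In particular, $\bar g(x_k)=\nabla f(x_k)$ almost surely.

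Given the history up to $\hat S_k$, the variable $B_k$ is independent of $(u_k,g_k)$ and has mean $\lambda(\hat S_k)/2\in[\frac14,\frac34]$.

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
By Fubini's theorem, for almost every $(x,\theta)$ the Lipschitz function $w\mapsto f(x+wv(\theta))$ has derivative $\ip{\bar g(x+wv(\theta))}{v(\theta)}$ for almost every $w$. So (\ref{exp}) gives
\[
\E[f(x_k)-f(x_{k-1})]=T\,\E\,\bar s(\hat S_k).
\]
Next condition on $\hat S_k=S=(x,\theta)$, and write $g=g(x;\xi)$ and $\bar g=\bar g(x)$. Since $v$ is $1$-Lipschitz,
\[
\E\ip{g-\bar g}{v(\theta-u\eta g)}=\E\ip{g-\bar g}{v(\theta-u\eta g)-v(\theta-u\eta\bar g)}\ge-\eta\sigma^2 .
\]
Using (\ref{exp}) again,
\[
\frac1\eta\E[\Psi(\tilde\theta_k)-\Psi(\theta)]=-\frac{\lambda(S)}2\E\ip{g}{v(\theta-u\eta g)}\le-\frac{T\lambda(S)}2\E\,\bar s(S^+)+\eta\sigma^2 .
\]
By convexity, $\Psi(\theta_k)\le(1-1/n)\Psi(\tilde\theta_k)$. Thus $\mathcal E_k=f(x_k)/2+\Psi(\theta_k)/\eta$ satisfies
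\[
\E[\mathcal E_k-\mathcal E_{k-1}]+\frac{\E\Psi(\tilde\theta_k)}{n\eta}\le T\,\E Q(\hat S_k)+\eta\sigma^2 .
\]
Sum over $k$, and use $\mathcal E_0\le(f(0)+GV)/2+V^2/(2\eta)$ and $\mathcal E_K\ge\frac12\inf f$.
\end{proof}

We prove Lemma~\ref{lem:entropy} in two steps. The first holds for any test function $\mu$, and the second chooses $\mu$.

\begin{lemma}\label{lem:P}
Let $\mu:\R^{2d}\to[\frac14,2]$ be measurable, and put
\[
P(S)=\tfrac12\Big(\lambda(S)-1+\lambda(S)\Big[\log\frac{\mu(S)}{\lambda(S)}+1-\E\mu(S^+)\Big]\Big).
\]
Then $\sum_{k=1}^K\E P(\hat S_k)\le 4dK/n+d\big(3+\log(1+K)+\log(1+n\eta G/V)\big)$.
\end{lemma}
\begin{proof}
Let $\Phi$ be a measure-preserving flow, and let $h,\psi\ge0$ be measurable with $h$ bounded. Then
\begin{align}\label{rev}
\int\!\!\int_0^\infty h(S)\,e^{-\int_0^uh(\Phi_wS)dw}\,\psi(\Phi_uS)\,du\,dS\le\int\psi .
\end{align}
Indeed, after the substitution $S'=\Phi_uS$, the factor multiplying $\psi(S')$ is the $u$-derivative of $-\exp(-\int_0^uh(\Phi_{-w}S')dw)$. Its integral over $u$ is at most one.

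Put $\nu=(3-\lambda)/2\in[\frac34,\frac54]$ and $W_k=W_k'+W_k''$, where
\begin{align*}
W'_k&=\int_0^{\tau_k}\big[1-\nu(x_{k-1}+wv(\theta_{k-1}),\theta_{k-1})\big]dw,\\
W''_k&=B_k\Big(\log\frac{\mu(\hat S_k)}{\lambda(\hat S_k)}+\int_0^{u_k}\big[1-\mu(x_k,\theta_{k-1}-w\eta g_k)\big]dw\Big).
\end{align*}
By (\ref{exp}), $\E W_k=\E P(\hat S_k)$.

Apply (\ref{rev}) to the position flow with $h=\nu$. This gives
\[
\int\nu(S)\,\E[e^{W_k'}\psi(\hat S_k)\mid S_{k-1}=S]\,dS\le\int\psi .
\]
Apply it to the momentum flow with $h=\mu$, and average over $\xi$. The events $B_k=0$ and $B_k=1$ together give
\[
\int\E[e^{W_k''}\psi(x_k,\tilde\theta_k)\mid\hat S_k=S]\,dS\le\int\Big(1-\frac\lambda2\Big)\psi+\frac12\int\psi=\int\nu\psi .
\]
Finally, $v(\beta\theta)=c\,v(\theta)$ for some $c\in[\beta,1]$, and $|\clip(cs)-\clip(s)|\le(1-\beta)/2$. Hence $\nu(x,\theta)\le\nu(x,\beta\theta)/\beta$, and
\[
\int\nu(x,\theta)\psi(x,\beta\theta)\,dx\,d\theta\le\beta^{-d-1}\int\nu\psi .
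\]

Compose these three inequalities $K$ times using the Markov property. Let $\omega_d$ be the volume of the unit ball. For every probability density $q$ on $\R^{2d}$ we obtain
\begin{align}\label{fluct}
\E\Big[e^{\sum_kW_k}\,q(S_K)\Big]\le\tfrac53\,\beta^{-(d+1)K}(\omega_dV^d)^{-2}.
\end{align}
Consider the density $q_R(y)=e^{-d\|y\|/R}/(\omega_d\,d!\,(R/d)^d)$. If $\E\|Y\|\le R$, then $-\E\log q_R(Y)\le d+\log(\omega_dR^d)$. We have $\E\|x_K\|\le(1+K)V$ and $\E\|\theta_K\|\le V+n\eta G$. Let $q$ be the product of the two corresponding densities, and apply Jensen's inequality to (\ref{fluct}). The claim follows from $(d+1)\log(1/\beta)\le4d/n$ and $\log(5/3)\le d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
It suffices to find $\mu$ with $Q\le P+e^{-1/(128a)}$ everywhere. Let $b=16a\le1/32$ and $\varphi(y)=y_++be^{\min(y,0)/b}$. Note that $0\le\varphi'\le\varphi/b$. Define
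\[
F_\pm(S)=\E_\xi\,\varphi\big(\pm s(S;\xi)-\tfrac12\big),\qquad r=F_+-F_-,\qquad\mu=1+\bar s-r .
\]
Since $\clip(y)=y-(y-\frac12)_++(-y-\frac12)_+$, only the exponential part of $\varphi$ contributes to $\mu-\lambda$. Hence $|\mu-\lambda|\le\min\{b,F_++F_-\}$. It follows that $\mu\in[\frac14,2]$ and
\[
\mu-\lambda+\lambda\log\frac\lambda\mu\le\frac{(\lambda-\mu)^2}{\mu}\le\frac{F_++F_-}8 .
\]
For every $\xi'$ we have $s(S^+;\xi')\ge s(S;\xi')-au$. The bound on $\varphi'$ then gives
\[
\E\,r(S^+)\ge F_+\E e^{-u/16}-F_-\E e^{u/16}=\tfrac{16}{17}F_+-\tfrac{16}{15}F_- .
\]
Substituting $\mu=1+\bar s-r$ into the definition of $P$, we get
\[
2(Q-P)=r+\mu-\lambda+\lambda\log\frac\lambda\mu-\lambda\,\E\,r(S^+)
\le F_+\Big(\frac98-\frac{16\lambda}{17}\Big)+F_-\Big(\frac{16\lambda}{15}-\frac78\Big).
\]
Both coefficients are at most one.

By assumption, $|s(S;\xi)-\bar s|\le\frac18$. If $\bar s\ge\frac14$, then $\clip(s(S;\xi))\ge s(S;\xi)-\bar s+\frac14$. So $\lambda\ge\frac54$, and the first coefficient is negative. If $\bar s<\frac14$, then $s(S;\xi)\le\frac38$, so $F_+\le be^{-1/(8b)}$. Likewise, either $\bar s\le-\frac14$, in which case $\lambda\le\frac34$ and the second coefficient is negative, or $F_-\le be^{-1/(8b)}$. Therefore $Q-P\le be^{-1/(8b)}\le e^{-1/(128a)}$.
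\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:det} and~\ref{thm:sto}]
The first theorem is the case $M=\sigma=0$ of the second. The parameters satisfy
\[
a=\frac{720000\,dG^2}{n^2\epsilon^2}\le\frac{720000}{C^2\log(2G/\epsilon)},\qquad\frac{MV}T\le\frac{3600}C,\qquad\frac nd\le\frac{5CG^2}{\epsilon^2}.
\]
For large $C$, Lemma~\ref{lem:entropy} therefore applies and $e^{-1/(128a)}\le d/n$. Since $n\eta G/V=200G/\epsilon\le n$, the last term of that lemma is at most $dm$. Hence $\sum_k\E Q(\hat S_k)\le6dm$, and Lemma~\ref{lem:energy} yields
\[
\frac1K\sum_{k=1}^K\E\Psi(\tilde\theta_k)\le\eta\Big(\frac{\Delta+GV}{2m}+6dT+n\eta\sigma^2\Big)+\frac{V^2}{2m}\le\frac32V^2 .
\]
Here each term in the parentheses is at most $\delta\epsilon/1200$, and $\eta\delta\epsilon/400=V^2$. Since $\Psi(\theta)\ge V\|\theta\|-V^2/2$, we conclude that $\frac1K\sum_k\E\|\tilde\theta_k\|\le2V$.

From now on, sums run over $k=I+1,\dots,I+n$. By (\ref{mom}),
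\[
\sum\eta_kg_k=\theta_I-\theta_{I+n}-\frac1n\sum\tilde\theta_k .
\]
As $K-n\ge K/2$, each of the three terms has expected norm at most $4V$. The vectors $\eta_k(g_k-\bar g(x_k))$ are martingale differences with second moment at most $2\eta^2\sigma^2$. Thus
\[
\E\Big\|\sum\eta_k\nabla f(x_k)\Big\|\le12V+\eta\sigma\sqrt{2n}.
\]

By Chebyshev's inequality, $\sum\tau_k\le2n$ except with probability $1/n$. The $B_k$ dominate independent Bernoulli$(1/4)$ variables that are independent of the $u_k$. So, again by Chebyshev's inequality, $\sum\eta_k\ge\eta n/8$ except with probability $32/n$. When both events hold, these $x_k$ lie within $2nV=\delta$ of $x_I$, and $\sum\eta_k\nabla f(x_k)/\sum\eta_k$ belongs to $\partial_\delta f(x_I)$. Otherwise we use $\|\nabla f(x_I)\|_\delta\le G$. Therefore
\[
\E\|\nabla f(x_I)\|_\delta\le\frac{96V}{\eta n}+\frac{8\sqrt2\,\sigma}{\sqrt n}+\frac{33G}n .
\]
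The first term equals $0.48\epsilon$. For large $C$, each of the other two is at most $\epsilon/4$.
\end{proof}

\section{Proofs of Section \ref{sec:low}}

We build a function whose stationary points can be reached only by learning many random sign vectors in order. We then give a noisy oracle for it that reveals the signs slowly. Finally, we add small oscillations so that exact gradients behave like this oracle. The notation is independent of Appendix~A.

\subsection{The Construction}
Fix an integer $J\ge2$, a large integer $b$ and $p\in(0,1]$. Put $\rho=800J$. A point $z\in\R^d$ has one coordinate $t$, with unit vector $e_t$. For each \emph{level} $l=1,\dots,A$ it has a group of $2b+1$ coordinates, written $\rho^{l-1}(s_l,x_l)$ with $s_l\in\R$ and $x_l\in\R^{2b}$. The functions in this subsection ignore $t$ and any remaining coordinates.

Split $\R^{2b}$ into two blocks of size $b$. A \emph{key} is a vector $w$ with entries $\pm b^{-1/2}$ on one block and zeros on the other. The \emph{score} of a key of level $l$ is $y=\ip w{\phi(x_l)}$, where $\phi$ clips each coordinate to $[-b^{-1/2},b^{-1/2}]$. Scores are $1$-Lipschitz and lie in $[-1,1]$.

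A \emph{maze} $\cM$ of level $l$ consists of keys $w_1,\dots,w_J$ of level $l$, with $w_j$ on block $j\bmod2$. If $l\ge2$, it also contains mazes $\cM_1,\dots,\cM_J$ of level $l-1$. Let $y_1,\dots,y_J$ be the scores of its keys, and put $y_0\equiv1$ and $y_{J+1}\equiv-1$. Write $s=s_l$. The \emph{gate} of a point is the $j\in\{1,\dots,J+1\}$ that minimizes $|s-24j|$. With $r=s-24j$, define
\begin{align*}
\chi&=\Big[\min\big\{1,\ 8y_{j-1}-1+r_+,\ \max\{8y_j-1,-r\}\big\}\Big]_+,\\
\alpha&=\min\{1,\ 2\chi,\ (3-|r|)_+\}\ \text{ if }j\le J,\qquad\alpha=0\ \text{ if }j=J+1,\\
D_\cM&=\chi\cdot\min\{1,\ (s-24J-12)_+/8\}.
\end{align*}
Roughly, $\chi=1$ marks a corridor along $s$, and passing gate $j$ requires a high score $y_j$. The factor $\alpha$ switches on the next lower maze in front of a gate, and $D_\cM$ signals that the maze is finished. Define
\begin{align*}
\Gamma_\cM&=2s_+\chi,& H_\cM&=\min\{\alpha/2,\ (y_j+1)/4\}&&(l=1),\\
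\Gamma_\cM&=2s_+\chi+\alpha\Big[\frac{\Gamma_{\cM_j}}\rho+\frac{D_{\cM_j}(y_j+1)}8\Big],& H_\cM&=\min\{\alpha/2,\ H_{\cM_j}\}&&(l\ge2).
\end{align*}
At gate $J+1$ we read these as $\Gamma_\cM=2s_+\chi$ and $H_\cM=0$.

For $10\le s-24j\le14$, the formulas of gates $j$ and $j+1$ both give $\chi=[\min\{1,8y_j-1\}]_+$ and $\alpha=0$. So all these functions are continuous, and the formula of a point's gate is valid on the unit ball around it. The function $\chi$ is $9$-Lipschitz in $(s_l,x_l)$ and nondecreasing in the scores. It equals $1$ for $s\le23$ and $0$ for $s\ge24(J+1)$. By induction on $l$, we have $0\le\Gamma_\cM\le100J$, and the bracket in $\Gamma_\cM$ lies in $[0,\frac38]$.

Let $\cM^*$ be a maze of level $A$ in which all signs are independent and uniform. Put
\[
U=\sum_{l=1}^A\rho^{l-1}\Big(|s_l|+\frac{\|x_l\|_1}{256\sqrt b}\Big)-\rho^{A-1}\Gamma_{\cM^*},\qquad H=H_{\cM^*}.
\]
The hard function will be close to $U-H$.

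A point selects one maze at each level, through its gates. The part of $U$ that depends on the variables $(s,x)$ of level $l$ is $\rho^{l-1}$ times
\begin{align}\label{part}
|s|+\frac{\|x\|_1}{256\sqrt b}-\Pi\cdot\big(2s_+\chi+\alpha\beta_0+\rho\beta_1D\big).
\end{align}
Here $\Pi\in[0,1]$ is the product of the factors $\alpha$ of the higher levels. The term $\beta_0\in[0,\frac38]$ is the bracket in $\Gamma_\cM$, or $0$ if $l=1$. The term $\beta_1\in[0,\frac14]$ is the factor $(y+1)/8$ of level $l+1$, or $0$ if $l=A$. Neither $\Pi$ nor $\beta_1$ depends on level $l$. The gradient of $U$ in the coordinates of level $l$ is the gradient of (\ref{part}) in $(s,x)$. Hence $U$ is $C_1AJ$-Lipschitz, for an absolute constant $C_1$.

The function $H$ is the minimum of the terms $\alpha/2$ of all levels and one term $(y+1)/4$, where $y$ is the score of a key $w$ of level one. Outside finitely many hyperplanes, every minimum, maximum, clipping and choice of gate is resolved. We call the resulting open regions \emph{cells}. For $z$ in a cell we define a random vector $Z(z)$ as follows.
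\begin{itemize}[itemsep=0pt]
\item Suppose $(y+1)/4$ attains the minimum. Let $\mathcal I$ be the set of unclipped coordinates in the block of $w$. Put $Z=\frac14|\mathcal I|\,w^{(i)}e_i$, where $i$ is uniform on $\mathcal I$ and $w^{(i)}$ is the $i$th entry of $w$. If $\mathcal I$ is empty, put $Z=0$.
\item Otherwise put $Z=\nabla H(z)$.
\end{itemize}
Then $\E Z=\nabla H$ and $\|Z\|\le\sqrt b/4$ for large $b$. The law of $Z$ is constant on each cell.

\subsection{Descent Directions}

\begin{lemma}\label{lem:desc}
Suppose that the key $w_J$ of $\cM^*$ has score at most $1/8$ at $z$. Let $\mathcal B$ be the open ball of radius $1/40$ about $z$. There is a vector $u$ with $\|u\|\le2$ such that, almost everywhere on $\mathcal B$ and for every possible value of $Z$,
\[
\ip{\nabla U}u\le u_t-2^{-13}\qquad\text{and}\qquad\ip Zu\ge u_t .
\]
\end{lemma}
\begin{proof}
The vector $u$ has a component $u_t$ along $e_t$ and components $(u_s,u_x)$ in a single level. A prime denotes the derivative along $(u_s,u_x)$ in the variables $(s,x)$ of that level. We start with $\cM^*$ and move down the levels, keeping $\Pi=1$ on $\mathcal B$.

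Let $j$ be the gate of $z$ in the current maze. Call a key among $w_{j-1},w_j$ \emph{low} if its score at $z$ is at most $1/3$. These keys lie on different blocks, and $\chi,\alpha,D,\beta_0$ are nondecreasing in their scores.

\emph{Case 0: some low key $w$ has at least $b/16$ coordinates with $w^{(i)}x^{(i)}\le-1/(2b)$ at $z$.} Let $u_x$ equal $w$ on these coordinates and zero elsewhere, and put $u_s=u_t=0$. Neither score decreases along $u$, and $\ip Zu\ge0$. At any point of $\mathcal B$, at most $b/400$ coordinates have moved by $1/(2\sqrt b)$ or more. So the derivative of (\ref{part}) is at most $\frac1{256}(-\frac1{16}+\frac2{400})\le-2^{-13}$.

Assume from now on that Case 0 fails, and let $u_x$ be the sum of the low keys. Consider a low key at a point of $\mathcal B$. The fraction of its coordinates clipped with the wrong sign is at most $\frac1{16}+\frac1{400}$. The fraction clipped with the right sign is at most $\frac12(1+y)\le\frac12(1+\frac13+\frac1{40})$. So at least a quarter are unclipped, and $y'\ge\frac14$. The $\ell_1$ term in (\ref{part}) has derivative at most $\frac1{128}$.

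On each cell, $\chi$ is identically $0$, identically $1$, or takes values in $(0,1)$. In the last case $s>23$, and $\chi$ is either the \emph{front} piece $-r$ or a \emph{side} piece, $8y_{j-1}-1+r_+$ or $8y_j-1$. The score in a side piece is below $1/4$, so its key is low. Hence $\chi'\ge8\cdot\frac14-1=1$ on side pieces whenever $|u_s|\le1$.

\emph{Case 1: $\chi<1$ on $\mathcal B$.} Take $u_s=-1$, and let $X=|s|-2s_+\chi-\rho\beta_1D$. Where $\chi\equiv0$ we have $X'=-1$. Elsewhere $\chi'\ge1$, and $X'\le1-2s+25J\cdot\mathbf 1\{s\ge24J\}\le-1$.

If Case 1 fails, then $\chi>1/2$ on $\mathcal B$, because $\chi$ is $9$-Lipschitz.

\emph{Case 2: $\chi>1/2$ on $\mathcal B$ and the front piece does not occur in $\mathcal B$.} Take $u_s=1$. Then $\chi'\ge0$ and $D'\ge0$. Both where $\chi\equiv1$ and on side pieces, $X'\le-1$.

In Cases 1 and 2 we have $\chi'\ge0$, so $\alpha'\ge-1$. Also $\beta_0'\ge0$. Thus $\ip{\nabla U}u\le-1+\frac38+\frac1{128}$ and $\ip Zu\ge-\frac12$. We take $u_t=-\frac12$.

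\emph{Case 3: $\chi>1/2$ on $\mathcal B$ and the front piece occurs in $\mathcal B$.} At some point of $\mathcal B$ we then have $\frac12<-r<1$, $y_j<\frac14$ and $y_{j-1}>\frac3{16}$. Hence $|r|\le2$ on $\mathcal B$, $y_j(z)\le\frac13$ and $y_{j-1}(z)>\frac18$. If $j\le J$, it follows that $\alpha=1$ on $\mathcal B$ and that $w_j$ is low. With $u_s=0$ we have $\chi'\ge0$ and $D'\ge0$. There are three subcases.
\begin{itemize}[itemsep=0pt]
\item If $j\le J$ and $l=1$, then $H=(y_j+1)/4$ on $\mathcal B$. So $\ip Zu=|\mathcal I|/(4b)\ge\frac1{16}$, while $\ip{\nabla U}u\le\frac1{128}$. Take $u_t=\frac1{16}$.
\item If $j\le J$ and $l\ge2$, pass to the maze $\cM_j$ and repeat the analysis.
\item If $j=J+1$, then $D=\chi>\frac12$ on $\mathcal B$. Since $y_J(z)>\frac18$, the hypothesis gives $l<A$. Return to the parent maze, which was in Case 3, and use its $u_x$ with $u_s=u_t=0$. There $\alpha=1$ and $\beta_0'\ge\frac12\cdot\frac18\cdot\frac14$. So $\ip{\nabla U}u\le\frac1{128}-\frac1{64}$ and $\ip Zu=0$.
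\end{itemize}
In every case $\|u\|^2\le\frac14+1+2$.
\end{proof}

\subsection{A Noisy Oracle}
Order the keys of a maze recursively: the keys of $\cM_1$, then $w_1$, the keys of $\cM_2$, then $w_2$, and so on. Number the keys of $\cM^*$ in this order. There are at most $2J^A$ of them, and the last is the key in Lemma~\ref{lem:desc}. We call the $J^A$ keys of level one \emph{leaves}.

\begin{lemma}\label{lem:dep}
Suppose that on an open set all keys numbered $\iota$ or higher have score below $1/8$. Then $U$ and $H$ can be computed there without the keys numbered higher than $\iota$. If key $\iota$ is a leaf, it is not needed for $U$, and it can enter $H$ only through the term $(y+1)/4$.
\end{lemma}
\begin{proof}
Consider a maze that contains key $\iota$, at a point with gate $j$. If $j\le J$ and $w_j$ precedes key $\iota$, only earlier keys occur.

If $w_{j-1}$ is key $\iota$ or follows it, then $y_{j-1},y_j<1/8$. The second term in the minimum defining $\chi$ is negative for $r\le0$, and the third is nonpositive for $r\ge0$. So $\chi,\alpha,D,\Gamma$ and $H$ all vanish. This case includes gate $J+1$. Since $D=0$ at all other gates, $D=0$ for every maze containing key $\iota$.

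In the remaining case key $\iota$ is $w_j$ or lies in $\cM_j$. Then $\chi=[\min\{1,8y_{j-1}-1+r_+,-r\}]_+$, so $\chi$ and $\alpha$ involve only earlier keys. If key $\iota$ is $w_j$, we are done. Otherwise $D_{\cM_j}=0$, so $y_j$ does not occur, and we apply the same argument to $\cM_j$.
\end{proof}

Put $\delta_0=1/120$. Let $\bar U$ be the convolution of $U$ with a smooth symmetric probability density supported in the ball of radius $\delta_0$. Let $\zeta$ be uniform in that ball. At a query $z$, the \emph{noisy oracle} returns
\begin{align}\label{oracle}
\nabla\bar U(z)+Y,\qquad Y=-e_t+\frac Bp\big(e_t-Z(z+\zeta)\big),
\end{align}
with a fresh $B\sim\text{Bernoulli}(p)$ and a fresh draw of $Z$. Note that $\E Y=-\nabla H(z+\zeta)$.

We may assume that the algorithm never repeats a query. Given the keys and the algorithm's seed, each answer has finitely many possible values, in a set that does not depend on $\zeta$. So only finitely many points can be queried within a given budget. Almost surely, then, $z+\zeta$ lies in a cell at every query.

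\begin{lemma}\label{lem:info}
Let $L=\lfloor2^{-14}b/p\rfloor\ge1$ and $N=J^AL$. The probability that the last key has score at least $1/16$ at one of the first $N$ queries to the noisy oracle is at most $3J^ANe^{-b/2048}$.
\end{lemma}
\begin{proof}
Let $k_\iota$ be the first query at which key $\iota$ has score at least $1/16$, and put $k_0=0$. Let $L_\iota=L$ for leaves and $L_\iota=0$ otherwise. Say that key $\iota$ is \emph{early} if $k_\iota\le\min\{N,k_{\iota-1}+L_\iota\}$. Since $\sum_\iota L_\iota=N$, the event in the lemma implies that some key is early.

Call a query a \emph{hit} if $B=1$. By the Chernoff bound, a window of $L$ queries contains more than $b/2048$ hits with probability at most $(e/8)^{b/2048}\le e^{-b/2048}$. We discard the event that this happens in one of the at most $N$ windows.

Among the early keys choose $\iota$ with the smallest $k_\iota$. No key $\iota'>\iota$ has $k_{\iota'}<k_\iota$, since the lowest-numbered such key would be early too. So Lemma~\ref{lem:dep} applies with index $\iota$ within distance $1/16$ of every query before $k_\iota$. For those of these queries that also precede $k_{\iota-1}$, it applies with index $\iota-1$.

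Now fix $\iota$. Condition on the other keys, on $\zeta$, on the algorithm's seed, and on the random numbers that the oracle uses to draw $B$ and $i$. On the event that $\iota$ is the chosen key, the answers before $\min\{k_{\iota-1},k_\iota\}$ do not depend on key $\iota$. At most $L_\iota$ further answers come before query $k_\iota$. Each is determined unless it is a hit. At a hit, $Z$ has at most three possible values: the gradient of the minimum of the terms $\alpha/2$, or $\pm|\mathcal I|e_i/(4\sqrt b)$.

Hence query $k_\iota$ lies in a set of at most $N3^{b/2048}\le Ne^{b/1024}$ points that does not depend on key $\iota$. By Hoeffding's inequality, a fixed point has score at least $1/16$ with probability at most $e^{-b/512}$. A union bound over these points and over $\iota$ completes the proof.
\end{proof}

\subsection{From Noisy to Exact Gradients}
The next lemma is the standard laminate construction for scalar functions; see \cite{Dacorogna}.

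\begin{lemma}\label{lem:lam}
Let $X$ be a random vector in $\R^d$ with mean zero and finitely many values, and let $\gamma>0$. There is $\psi\in C_c^\infty((0,1)^d)$ with two properties. First, $\nabla\psi$ is everywhere within $\gamma$ of the convex hull of the values of $X$. Second, for each value $a$, we have $\nabla\psi=a$ on an open subset of the cube of volume at least $(1-\gamma)\Pr(X=a)$.
\end{lemma}
\begin{proof}
For one value take $\psi=0$. For two values $a,a'$, take a periodic sawtooth in the direction $a-a'$ whose gradient equals $a$ and $a'$ in the required proportions. Round its corners on a small fraction of each period. Multiply it by a smooth cutoff with values in $[0,1]$ that equals one on most of the cube. Since $0$ lies on the segment $[a,a']$, the gradient stays on this segment up to an error that vanishes with the period.

For more values, merge two of them into their weighted mean $\bar a$ and apply induction with a smaller $\gamma$. Fill most of the open set where the gradient is $\bar a$ with finitely many disjoint cubes. On each, add a rescaled function for the two values $a-\bar a$ and $a'-\bar a$.
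\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
\emph{Parameters.} Put $\epsilon_0=2^{-16}$, $G_0=\epsilon_0G/\epsilon$ and $\Delta_0=\delta_0\epsilon_0\Delta/(\delta\epsilon)$. Replacing $f(z)$ by $\frac{\delta\epsilon}{\delta_0\epsilon_0}f(\delta_0z/\delta)$ turns an instance with constants $(G_0,\Delta_0,\delta_0,\epsilon_0)$ into one with constants $(G,\Delta,\delta,\epsilon)$. So we work with the former. Choose
\[
J=\Big\lfloor c\Big(\frac\Delta{\delta\epsilon}\Big)^{1/A}\Big\rfloor,\qquad b=\Big\lfloor\min\Big\{\frac d{3A},\frac{G_0^2}{16}\Big\}\Big\rfloor,\qquad p=\frac{4\sqrt b}{G_0}\le1 .
\]
By (\ref{range}), $J\le cG/\epsilon$. We fix $c>0$, depending on $A$, so that $(800J)^A\le\Delta_0$ and $C_1AJ\le G_0/2$.

Condition (\ref{range}) also gives $G/\epsilon\ge C_A^{1/A}$. For large $C_A$ we therefore have $J\ge2$, $L\ge1$ and $1+A(2b+1)\le d$, and $b$ exceeds any prescribed multiple of $\log(G/\epsilon)$. Since $J^AN\le(G/\epsilon)^{2A+2}$, the probability in Lemma~\ref{lem:info} is then at most $1/4$. Moreover, $N=J^A\lfloor2^{-16}\sqrt b\,G_0\rfloor$ exceeds the budget in the theorem when $c_A$ is small. We count the output as one more query.

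\emph{The function.} Let $\gamma=\min\{2^{-15},1/(24N)\}$, and let $h\in(0,\delta_0)$ be small. Let $H_h$ be a smooth symmetric mollification of $H(\cdot+\zeta)$ at radius $h$. Partition $\R^d$ by a grid of cubes of side $h$ with a uniformly random offset. Call a cube \emph{regular} if its $h$-neighborhood, shifted by $\zeta$, lies in a single cell. On such a cube, $\nabla H_h$ is the constant $\nabla H$ of that cell.

For each regular cube, apply Lemma~\ref{lem:lam} to $X=Y+\nabla H$, with $Y$ as in (\ref{oracle}). Lay a grid of side $h^2$ over the cube, with its own independent uniform offset. In each small cube that lies entirely inside, place the copy $h^2\psi((z-\text{corner})/h^2)$. Let $\psi_h$ be the sum of all these copies, and set
\[
f=\bar U-H_h+\psi_h\in C^\infty(\R^d).
\]
At every $z$, the vector $\nabla f(z)-\nabla\bar U(z)$ is within $\gamma$ of a convex combination of values of $Y$ from cells within distance $2\delta_0$ of $z$. Hence $\|\nabla f\|\le C_1AJ+2\sqrt b/p\le G_0$.

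There are finitely many cells, so $|\psi_h|\le1$ for small $h$. We also have $\bar U(0)\le A$, $U\ge-100J\rho^{A-1}$ and $0\le H\le\frac12$. Therefore $f(0)-\inf f\le(800J)^A\le\Delta_0$.

\emph{Stationary points.} Suppose the last key has score at most $1/8$ at $z$, and take $u$ from Lemma~\ref{lem:desc}. Every value of $Y$ from a cell that meets $\mathcal B$ satisfies $\ip Yu\le-u_t$. Since $3\delta_0=1/40$, it follows that
\[
\ip{\nabla f}u\le-2^{-13}+2\gamma\le-2^{-14}
\]
within distance $\delta_0$ of $z$. So $\|\nabla f(z)\|_{\delta_0}\ge2^{-15}>\epsilon_0$, and $z$ is not stationary.

\emph{Coupling.} Call a sequence of queries \emph{good} if they lie in distinct regular cubes, at distance more than $\sqrt d\,h^2$ from the boundaries. Under the noisy oracle, the queries are distinct, their shifts by $\zeta$ lie in cells, and they are independent of the grid. So they are good with probability tending to one as $h\to0$.

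Condition on the keys, on $\zeta$ and on the coarse grid. As long as the queries are good, each new one sees a fresh offset, so its position within its small cube is uniform. By Lemma~\ref{lem:lam}, the conditional law of $\nabla f$ there is within total variation distance $\gamma$ of the law of (\ref{oracle}). Thus the two runs of the algorithm can be coupled to agree except with probability $N\gamma+o(1)$. This is at most $1/12$ for small $h$.

By Lemma~\ref{lem:info}, the output is stationary with probability at most $\frac14+\frac1{12}=\frac13$, averaged over the random $f$. Hence some fixed $f$ has the stated property.
\end{proof}

\end{document}
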